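\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\He}{\mathbf{He}}
\newcommand{\he}{\mathrm{he}}
\newcommand{\Mat}{\mathsf{Mat}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mC}{\mathbf{C}}
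\newcommand{\mL}{\mathbf{L}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\fD}{\mathfrak{D}}

\title{Optimal Robust Learning of Gaussian Index Models\\ at Every Contamination Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a single- or multi-index model, the label depends on $x\in\R^d$ only through a hidden low-dimensional projection. We study these models under the Gaussian distribution when an adaptive adversary corrupts both covariates and labels, possibly in a majority of the examples. For every link, every contamination level and every integer $m\ge1$, we determine how accurately the hidden subspace can be recovered efficiently from about $d^m$ samples. The answer is given by an explicit dimension-free formula. One spectral algorithm attains it with $O(d^m\log d)$ samples. Away from boundary cases, no efficient Statistical Query (SQ) algorithm does better even with $d^{m+1-\Omega(1)}$ samples, so the sample exponent is an integer. We prove the same kind of exact result for the agnostic $L_2^2$ loss, for every class of bounded Lipschitz links. At small contamination rate $\eta$, a single-index model with generative exponent $k^*$ can be properly learned to error $O(\opt)+\tilde O(\eta^2)+\eps$ from $\tilde O(d^{\lceil k^*/2\rceil}+d/\eps)$ samples, and the ceiling is necessary for SQ algorithms. For general links, prior work either assumed clean covariates or did not determine the exponent.
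\end{abstract}

\section{Introduction}

A Gaussian $K$-index model is specified by a hidden matrix $W\in\R^{K\times d}$ with orthonormal rows and a \emph{link} $P$, which is a distribution of $(z,y)\in\R^K\times\R$ with $z$ standard Gaussian. An example is generated by drawing $x\sim\mathcal N(0,I_d)$ and then drawing $y$ from $P$ conditioned on $z=Wx$. The case $K=1$ gives single-index models (SIMs), such as $y=\sigma(w^*\cdot x)$. With clean data, efficient learning is well understood. Correlational methods are governed by the information exponent of $\sigma$~\cite{BGJ21,DNGL23}. General SQ algorithms need about $d^{\max\{1,k^*/2\}}$ samples, where the \emph{generative exponent} $k^*$ is the least $k\ge1$ for which the $k$th Hermite polynomial of $z$ has nonzero conditional mean given $y$~\cite{DPLB24}. This theory extends to $K>1$~\cite{DLB25,DIKR25}.

Less is known in the presence of an adversary. Wang, Zarifis, Diakonikolas and Diakonikolas~\cite{WZDD24} achieve error $O(\opt)+\eps$ under adversarial label noise from $\tilde O(d^{\lceil k/2\rceil}+d/\eps)$ samples, where $k\ge k^*$ is the information exponent. Unknown monotone links are handled in~\cite{WZDD25}. For multi-index models, \cite{DIKZ25,DIKR25} give algorithms and SQ lower bounds whose exponents agree up to constant factors. All of these algorithms assume clean covariates. With corrupted covariates, \cite{DCB26} treat a family of SIMs with $k^*\le2$ at small contamination rates, and ask which links admit efficient robust recovery.

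We work in a model that contains both strong contamination~\cite{DKK16} and list-decodable learning~\cite{CSV17}.

\begin{problem}[Robustly Learning Gaussian Index Models]\label{prob}
Let $\alpha\in(0,1]$ and $\eta\in[0,1)$, and let $D$ be a distribution of $(x,y)\in\R^d\times\R$ with standard Gaussian $x$-marginal. An adversary inspects $n$ i.i.d.\ \emph{clean} samples from $D$, deletes at most $\eta n$ of them, and inserts arbitrary examples, keeping the total number $N$ at most $n/\alpha$. The learner receives $n$ and this \emph{$(\alpha,\eta)$-corrupted} set.
\begin{itemize}
\item In \emph{recovery}, $D$ is an index model. The goal is a subspace $V$, of dimension independent of $d$, whose \emph{overlap} $W\Pi_VW^\top\preceq I$ is as large as possible. Here $\Pi_V$ is the projection onto $V$.
\item In \emph{agnostic learning}, the labels of $D$ are arbitrary. The goal is a hypothesis $h$ with small loss $\mathcal L_D(h)=\E_D[(h(x)-y)^2]$.
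\end{itemize}
\end{problem}

Strong contamination is the case $\alpha=1$, and list-decodable learning is the case $\eta=0$. A net of $V$ gives a list of candidates whose size is independent of $d$. We address the following question:
\begin{center}
\emph{For a given link and a given level of contamination,\\ what accuracy can an efficient learner reach from a given number of samples?}
\end{center}

Our answer is expressed through one quantity. For a $K\times K$ matrix $0\preceq A\preceq I$, let $P^A$ be the law of $(u,v,y)$, where $u,v\sim\mathcal N(0,I_K)$ are independent and $y$ is drawn from $P$ conditioned on
\[
z=(I-A)^{1/2}u+A^{1/2}v .
\]
This describes a learner with overlap $A$, who sees $v$ and still has to find $u$. Let $\Pos_m$ be the set of nonnegative polynomials on $\R^K$ of degree at most $2m$ with Gaussian mean $1$. The \emph{hiding cost} is
\begin{equation}\label{eq:cost}
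\Lambda_m(P^A,\eta)=\inf_{a}\ \E\Big[\max_{p\in\Pos_m}\E\big[a\,p(u)\mid v,y\big]\Big],
\end{equation}
where $a=a(u,v,y)$ takes values in $[0,1]$ and satisfies $\E[a]\ge1-\eta$. For SIMs, nonnegative polynomials are sums of squares. The inner maximum is then the top eigenvalue of the $(m+1)\times(m+1)$ matrix with entries $\E[a\,\he_i(u)\he_j(u)\mid v,y]$, where $\he_0,\dots,\he_m$ are the normalized Hermite polynomials.

\begin{theorem}[Main Result, Informal]\label{thm:inf}
Fix any link $P$, any $\alpha,\eta$, and any integer $m\ge1$.
\begin{enumerate}
\item[(a)] A polynomial-time algorithm using $O(d^m\log d)$ samples reaches, up to any fixed precision, an overlap $A$ with $\alpha\Lambda_m(P^A,\eta)\le1$.
\item[(b)] If $\alpha\Lambda_m(P^A,\eta)<1$, then no efficient SQ algorithm gets past overlap $A$, even with the accuracy of $d^{m+1-\Omega(1)}$ samples and even against an oblivious adversary.
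\end{enumerate}
Matching bounds of the same form hold for the agnostic $L_2^2$ loss, for every class of bounded Lipschitz links and every value of $\opt$.
\end{theorem}

See Theorems~\ref{thm:rec} and~\ref{thm:loss} for the detailed statements. The two bounds meet in the exponent, in the contamination level and in the accuracy. Hence the optimal accuracy, as a function of the sample exponent, is a staircase with steps only at integers. An adaptive adversary forces the same exponent as an oblivious one. The recovery algorithm uses the link only to set one precision parameter.

The formula gives numerical thresholds. For phase retrieval, $y=|w^*\cdot x|$, under strong contamination, $O(d\log d)$ samples give nontrivial overlap when $\eta<\eta_1\approx0.117$. When $\eta>\eta_1$, efficient SQ algorithms need $d^{2-o(1)}$ samples (Appendix~\ref{app:remarks}). At small contamination rates we obtain a proper learner with polynomial dependence on $1/\eps$.

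\begin{theorem}[Small Contamination, Informal]\label{thm:inf2}
Let $\sigma$ have generative exponent $k^*$ and a square-integrable derivative. Under strong contamination of rate $\eta$, a polynomial-time proper agnostic learner attains loss $O_\sigma(\opt)+\tilde O_\sigma(\eta^2)+\eps$ from $\tilde O_\sigma(d^{\lceil k^*/2\rceil}+d/\eps)$ samples. For every fixed $\eta>0$, efficient SQ algorithms need $d^{\lceil k^*/2\rceil-o(1)}$ samples to obtain any nontrivial overlap.
\end{theorem}

See Corollary~\ref{cor:small} and Theorem~\ref{thm:GD}. In~\cite{WZDD24} the ceiling comes from tensor unfolding and is not matched by a lower bound. Once covariates can be corrupted, it is the true exponent.

\subsection{Preliminaries}

We write $\gamma$ for the standard Gaussian measure in any dimension, and $\|\cdot\|$ for the Euclidean and operator norms. A \emph{frame} is a matrix with $K$ orthonormal rows. The parameters $K,m,\alpha$ are constants, on which $O(\cdot)$ and $\poly(\cdot)$ may depend. Running times count arithmetic operations and standard linear algebra.

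Let $\He_k(x)$ be the normalized Hermite tensor: the symmetric $k$-tensor with $\la\He_k(x),w^{\otimes k}\ra=\he_k(w\cdot x)$ for all unit $w$. For a $k$-tensor $\mZ$, let $\Mat(\mZ)$ be its $d^{\lceil k/2\rceil}\times d^{\lfloor k/2\rfloor}$ unfolding and $\Mat_1(\mZ)$ its $d\times d^{k-1}$ unfolding.

\begin{fact}\label{fact:hermite}
\begin{enumerate}
\item[(1)] $\E_\gamma[\la\He_k,\mZ\ra\la\He_j,\mZ'\ra]=\1\{k=j\}\la\mathsf{Sym}\,\mZ,\mathsf{Sym}\,\mZ'\ra$, where $\mathsf{Sym}$ is symmetrization.
\item[(2)] If $z,z'$ are jointly Gaussian, each is standard, and $\E[z'z^\top]=M$, then $\E[\He_k(z')\mid z]=M^{\otimes k}\He_k(z)$. In particular, $\He_k(Ux)=U^{\otimes k}\He_k(x)$ for every frame $U$.
\item[(3)] $|\he_j(t)|\le e^{t^2/4}$ for all $j$ and $t$~\cite{Ind61}.
\end{enumerate}
\end{fact}

The set $\Pos_m$ is compact, since it is a closed subset of the $L^1(\gamma)$ unit sphere in a finite-dimensional space. We need the hiding cost for families of distributions.

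\begin{definition}[Covering]
Let $D$ be a distribution of $(u,v,y)\in\R^K\times\R^s\times\R$ with $(u,v)\sim\gamma$. A finite measure $\mu$ on $\R^s\times\R$ \emph{covers $D$ at level $\eta$} if there is a function $a(u,v,y)\in[0,1]$ with $\E_D[a]\ge1-\eta$ such that
\[
\E_D[a\,p(u)\,g(v,y)]\le\int g\,d\mu\qquad\text{for all }p\in\Pos_m\text{ and all measurable }g\ge0 .
\]
For a family $\fD$ of such distributions, $\Lambda_m(\fD,\eta)$ is the infimum of the total mass $|\mu|$ over all $\mu$ that cover every member of $\fD$ at level $\eta$.
\end{definition}

For a single $D$ and a fixed $a$, the smallest such $\mu$ has density $\max_p\E[a\,p(u)\mid v,y]$ with respect to the law of $(v,y)$. So the definition agrees with~\eqref{eq:cost}.

\paragraph{The SQ Model} A probability measure $Q$ is an \emph{$(\alpha,\eta)$-corruption} of $D$ if $Q\ge\alpha\,aD$ for some $[0,1]$-valued $a$ with $\E_D[a]\ge1-\eta$. This is the oblivious version of Problem~\ref{prob}. For $\alpha=1$ it says that $Q$ and $D$ are within total variation distance $\eta$. Given a query $f$ with $|f|\le1$, the oracle $\mathrm{STAT}(\theta)$ returns $\E_Q[f]$ up to additive error $\theta$~\cite{Kea98}. This is the accuracy of $\theta^{-2}$ samples. An SQ algorithm is \emph{$m$-limited} if, for some fixed $\zeta\in(0,1/2]$, it makes at most $2^{d^{\zeta/(m+1)}}$ queries to $\mathrm{STAT}(d^{\zeta-(m+1)/2})$.

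\subsection{Technical Overview}

\noindent\textbf{Filtered Chow Tensor PCA} With $\tilde O(d^m)$ samples, the empirical Chow tensor of order $2m$ has a huge Frobenius norm even on clean data. A filter that tests all polynomials of degree $2m$ would therefore remove the clean points. We test only polynomials whose unfolding has bounded rank, and we score a point by the absolute value of the polynomial. By the contraction principle, clean scores are then controlled by the operator norm of one random matrix, which concentrates with $d^m\log d$ samples. After filtering, each Chow tensor is the sum of a part with bounded Frobenius norm and a part with tiny operator norm. Thus all non-Gaussian directions of the filtered data, including those planted by the adversary, are accounted for by a subspace of bounded dimension.

\smallskip
\noindent\textbf{Iterative Subspace Approximation} As in~\cite{DIKZ25,DIKR25}, we add this subspace to the current one, condition on the result, and repeat. In most rounds the overlap barely grows. In such a round the undiscovered coordinates $u$ have nearly Gaussian conditional moments in the filtered data. Outliers can only increase the sum of a nonnegative polynomial, and almost no clean points were removed. So the filtered data provide a cover of mass at most $1/\alpha$. No constant factor is lost in $\alpha$ or $\eta$.

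\smallskip
\noindent\textbf{Hardness and Integer Exponents} Conversely, convex duality turns a cover of mass below $1/\alpha$ into outliers that make the conditional moments of $u$ exactly Gaussian. A nonnegative polynomial of degree at most $2m+1$ has degree at most $2m$. The adversary therefore matches the moments of order $2m+1$ at no extra cost, and the lower bound jumps to $d^{m+1}$.

\section{Filtered Chow Tensor PCA}\label{sec:filter}

Fix $m\ge1$ and a small $\delta>0$ with $1/\delta$ an integer. The filter only needs $N\le2n/\alpha$. Set
\[
J=\frac3{\delta^2},\quad B=\frac4{\alpha\delta},\quad r=\Big\lceil\frac{4B^2J^2}{\delta^2}\Big\rceil,\quad R=2mr,\quad T=\frac K{\delta^3},\quad \bar s=K+TR,
\]
and assume $d\ge\bar s+K$.

Let $V$ be a subspace of dimension $s\le\bar s$, and let $v\in\R^s$ denote the coordinates of $\Pi_Vx$ in an orthonormal basis. The \emph{main cube} $\{\|v\|_\infty\le\sqrt{2\log(2s/\delta)}\}$ has Gaussian mass at least $1-\delta$. Tile it with the fewest congruent subcubes $S$ of diameter at most $\delta$. Let $\bar y$ be $y$ rounded toward zero to a multiple of $\delta$ and clipped to $[-1/\delta,1/\delta]$. The level sets of $\bar y$ form at most $J$ intervals. A \emph{cell} $c$ is the product of a subcube $S$ and one of these intervals. We write $\gamma_c=\gamma(S)$, so that $\sum_c\gamma_c\le J$, and we write $i\in c$ if $(v_i,y_i)\in c$.

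Given weights $\omega_i\in[0,1]$ on the corrupted set, define for $1\le k\le2m$ the Chow tensors
\[
\mC_{c,k}=\frac1n\sum_{i\in c}\omega_i\,\Pi_{V^\perp}^{\otimes k}\He_k(x_i).
\]
Let $\mL_{c,k}$ be the tensor for which $\Mat(\mL_{c,k})$ is the rank-$r$ truncated SVD of $\Mat(\mC_{c,k})$. Truncation does not enlarge row or column spaces, so $\mL_{c,k}\in(V^\perp)^{\otimes k}$.

\begin{algorithm}[ht]
\caption{Filtered Chow Tensor PCA}\label{alg:filter}
\begin{algorithmic}[1]
\STATE \textbf{Input:} corrupted set, subspace $V$, parameters $n,m,\alpha,\delta$
\STATE Set $\omega_i=1$ if $v_i$ is in the main cube, and $\omega_i=0$ otherwise
\WHILE{$\|\mL_{c,k}\|_F>B\gamma_c$ for some $c,k$}
\STATE Let $\mZ=\mL_{c,k}/\|\mL_{c,k}\|_F$ and $f_i=|\la\He_k(x_i),\mZ\ra|$ for all $i\in c$ with $\omega_i>0$
\STATE For these $i$, set $\omega_i\leftarrow\omega_i(1-f_i/\max_jf_j)$; recompute the tensors
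\ENDWHILE
\STATE Let $G=\sum_{c,k}\gamma_c^{-1}\Mat_1(\mL_{c,k})\Mat_1(\mL_{c,k})^\top$
\STATE \textbf{Return:} $\omega$, and the span $E$ of the eigenvectors of $G$ with eigenvalue above $\delta^2/(4J)$
\end{algorithmic}
\end{algorithm}

The analysis uses two properties of the clean sample. Tile a cube in $\R^K$ of Gaussian mass $1-\delta$ with $\poly(1/\delta)$ \emph{boxes}, on each of which every $p\in\Pos_m$ varies by at most $\delta$. Choose $\beta=2^{-\poly(1/\delta)}$ so that, for all $s\le\bar s$, we have $\beta\le\min_c\gamma_c$, and $\beta$ times the number of (box, cell) pairs is at most $\delta$. We call the clean sample \emph{typical} if the following hold.
\begin{enumerate}
\item[(T1)] Every product of an intersection of at most $2(\bar s+K)$ halfspaces in $\R^d$ with an interval of labels has empirical frequency within $\beta$ of its probability under $D$.
\item[(T2)] For every $V$ as above, every basis of $V$, every subcube $S$, every $k\le2m$, and every $\mZ\in(V^\perp)^{\otimes k}$ with $\|\mZ\|_F\le1$ and $\mathrm{rank}\,\Mat(\mZ)\le r$,
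\[
\frac1n\sum_{i\text{ clean}}\1\{v_i\in S\}\,|\la\He_k(x_i),\mZ\ra|\le\gamma(S)+\beta .
\]
\end{enumerate}
Both are uniform over $V$. This is needed because the adversary can influence the subspaces that we find.

\begin{proposition}[Filtering]\label{prop:filter}
Suppose the clean sample is typical. Algorithm~\ref{alg:filter} stops after at most $N$ iterations and removes weight at most $3\delta n$ from clean points. It returns $E\subseteq V^\perp$ with $\dim E\le R$ such that, for all $1\le k\le2m$ and all unit vectors $u_1,\dots,u_k$ orthogonal to $V\oplus E$,
\begin{equation}\label{eq:flat}
\sum_c|\la\mC_{c,k},u_1\otimes\dots\otimes u_k\ra|\le\delta .
\end{equation}
\end{proposition}

\paragraph{Concentration of Low-Rank Scores} We first show that typical samples are likely. We use the following inequality.

\begin{fact}[\cite{Tro16}, Theorem I]\label{fact:tropp}
Let $X=\sum_iX_i$ be a sum of independent mean-zero $d_1\times d_2$ random matrices, and let $\nu=\max\{\|\E XX^\top\|,\|\E X^\top X\|\}$. Then
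\[
\E\|X\|\lesssim\sqrt{\nu\log(d_1+d_2)}+\log(d_1+d_2)\,\big(\E\max_i\|X_i\|^2\big)^{1/2}.
\]
\end{fact}

\begin{lemma}\label{lem:typical}
If $n\ge2^{\poly(1/\delta)}d^m\log d$, the clean sample is typical with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
The sets in (T1) have VC dimension $O(d\bar s\log\bar s)$, so (T1) holds with probability at least $1-\delta/2$.

For (T2), fix $k$. Let $f_\mZ(x)=\la\He_k(x),\mZ\ra$ and
\[
F(x)=\big(|f_\mZ(x)|-\beta^{-1}\1\{v\notin S\}\big)_+\ \ge\ \1\{v\in S\}\,|f_\mZ(x)| .
\]
The variable $f_\mZ(x)$ is independent of $v$ and has second moment at most $1$. Since $(t-\beta^{-1})_+\le\beta t^2/4$, we get $\E F\le\gamma(S)+\beta/4$.

Let $\varepsilon_i$ be independent random signs. Apply symmetrization, and then the contraction principle~\cite{LT91} to $(\cdot)_+$ and to $|\cdot|$. Bounding the indicator term by its VC dimension gives
\[
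\E\sup_F\Big(\frac1n\sum_iF(x_i)-\E F\Big)\le2\,\E\sup_\mZ\frac1n\sum_i\varepsilon_if_\mZ(x_i)+O\Big(\frac1\beta\sqrt{\frac{d\bar s\log\bar s}n}\Big).
\]
The nuclear norm of $\Mat(\mZ)$ is at most $\sqrt r$. So the first term is at most $2\sqrt r\,\E\|X\|$, where $X=\frac1n\sum_i\varepsilon_i\Mat(\He_k(x_i))$.

If we multiply $\Mat(\He_k(x))$ on either side by a unit vector, the result has at most $d^m$ entries. Each has second moment at most $1$ by Fact~\ref{fact:hermite}(1). Hence $\nu\le d^m/n$. Moreover, $\He_k(x)$ is a fixed linear combination of the tensors $\mathsf{Sym}(x^{\otimes(k-2j)}\otimes I^{\otimes j})$, so $\|\He_k(x)\|_F=O((\|x\|^2+d)^m)$. Fact~\ref{fact:tropp} and Gaussian tail bounds give
\[
\E\|X\|=O\Big(\sqrt{\frac{d^m\log d}n}+\frac{(d+\log n)^m\log d}n\Big).
\]
For the stated $n$, the expected supremum is thus at most $\delta\beta/(8m)$. The supremum is nonnegative, because $\mZ=0$ is allowed. By Markov's inequality and a union bound, it is at most $\beta/2$ for all $k\le2m$ with probability at least $1-\delta/2$.
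\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
Each iteration sets a positive weight to zero, so there are at most $N$ iterations. By (T1), initialization removes at most $2\delta n$ clean points. In an iteration, point $i$ loses weight proportional to $\omega_if_i$, and
\[
\frac1n\sum_{i\in c}\omega_if_i\ge\la\mC_{c,k},\mZ\ra=\|\mL_{c,k}\|_F>B\gamma_c .
\]
By (T2), clean points contribute at most $2\gamma_c$ to the left side. So at most a $2/B$ fraction of the removed weight is clean. Over all iterations this is at most $2N/B\le\delta n$.

At termination $\|\mL_{c,k}\|_F\le B\gamma_c$. The $(r+1)$st singular value of $\Mat(\mC_{c,k})$ is therefore at most $B\gamma_c/\sqrt r$, which gives
\[
\sum_c|\la\mC_{c,k}-\mL_{c,k},u_1\otimes\dots\otimes u_k\ra|\le BJ/\sqrt r\le\delta/2 .
\]
The range of $G$ lies in $V^\perp$ and $\tr\,G\le2mJB^2$. So $E\subseteq V^\perp$ and $\dim E\le8mJ^2B^2/\delta^2\le R$. Since $u_1\perp E$, Cauchy--Schwarz gives
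\[
\sum_c|\la\mL_{c,k},u_1\otimes\dots\otimes u_k\ra|\le\sum_c\|\Mat_1(\mL_{c,k})^\top u_1\|\le\Big(\sum_c\gamma_c\Big)^{1/2}(u_1^\top Gu_1)^{1/2}\le\delta/2 .
\]
Adding the last two displays proves~\eqref{eq:flat}.
\end{proof}

\section{Learning via Iterative Subspace Approximation}\label{sec:iter}

\begin{algorithm}[ht]
\caption{Robust Subspace Approximation}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} corrupted set, parameters $n,K,m,\alpha,\delta$
\STATE Let $V_0$ be any $K$-dimensional subspace
\FOR{$t=0,\dots,T-1$}
\STATE Run Algorithm~\ref{alg:filter} with $V=V_t$ on the whole corrupted set, obtaining $\omega^t$ and $E_t$
\STATE $V_{t+1}=V_t\oplus E_t$
\ENDFOR
\STATE \textbf{Return:} $V_T$
\end{algorithmic}
\end{algorithm}

\subsection{The Filtered Data Cover the Clean Distribution}

Fix a round $t$. The \emph{regions} of $V_t$ are its subcubes and the complement of its main cube. Given $v$, let $\bar v$ be a fresh draw from $\gamma$ conditioned on the region of $v$. For a frame $U$ orthogonal to $V_t$, let $\bar D_{t,U}$ be the law of $(Ux,\bar v,\bar y)$ for $(x,y)\sim D$. Then $(Ux,\bar v)\sim\gamma$, and $\|\bar v-v\|\le\delta$ with probability at least $1-\delta$.

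Let $\pi_c$ be the product of $\gamma$ conditioned on the subcube of $c$ and the point mass at the rounded label of $c$. Define
\[
q_c=\frac1n\sum_{i\in c}\omega^t_i,\qquad\mu_t=\sum_cq_c\,\pi_c .
\]
The algorithm knows $\mu_t$, and $|\mu_t|\le N/n$. The next lemma is our main structural result.

\begin{lemma}[Covering]\label{lem:cover}
Suppose the clean sample is typical, at most $\eta n$ points were deleted, and $N\le2n/\alpha$. For every $t$ and every frame $U$ orthogonal to $V_{t+1}$, the measure $\mu_t$ covers $\bar D_{t,U}$ at level $\eta+O(\delta)$.
\end{lemma}
\begin{proof}
Every $p\in\Pos_m$ equals $1$ plus a linear combination, with $O(1)$ coefficients, of the entries of $\He_1,\dots,\He_{2m}$ on $\R^K$. By Fact~\ref{fact:hermite}(2) and~\eqref{eq:flat}, applied to the rows of $U$, there are $e_c\ge0$ with $\sum_ce_c=O(\delta)$ such that
\begin{equation}\label{eq:cellbound}
\frac1n\sum_{i\in c}\omega^t_i\,\big(p(Ux_i)+\delta\big)\le q_c+e_c\qquad\text{for all }p\in\Pos_m .
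\end{equation}

For a box $b$ and a cell $c$, let $D(b,c)$ be the probability that $Ux\in b$ and $(v,y)\in c$. Let $w(b,c)$ be the weight of the surviving clean points in this event, divided by $n$. Define $a_0=\min\{1,w(b,c)/D(b,c)\}$ on $b\times c$, and $a_0=0$ elsewhere, reading fractions with zero denominator as $0$. By (T1),
\[
w(b,c)-\beta\le\E[a_0\1_{b\times c}]\le w(b,c),
\]
where expectations are under $\bar D_{t,U}$. At most $2\delta n$ clean points have $Ux_i$ outside all boxes, and the filter removes clean weight at most $3\delta n$. So $\E[a_0]\ge1-\eta-6\delta$.

For $p\in\Pos_m$ we have $\E[a_0\,p(u)\1_c]\le\sum_bw(b,c)\sup_bp$. This sum is at most the contribution of the clean points to the left side of~\eqref{eq:cellbound}. The outliers contribute a nonnegative amount, because $p\ge0$. Hence
\[
\E[a_0\,p(u)\1_c]\le q_c+e_c .
\]
Let $a=a_0\,q_c/(q_c+e_c)$ on each cell $c$. Then $\E[a\,p(u)\1_c]\le q_c$. Since $\E[a_0\1_c]\le q_c$, this rescaling loses mass at most $e_c$ in cell $c$. So $\E[a]\ge1-\eta-O(\delta)$.

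Finally, conditioned on the cell $c$, the pair $(\bar v,\bar y)$ has law $\pi_c$ and is independent of $u$, while $a$ depends only on $u$. Therefore $\E[a\,p(u)g(\bar v,\bar y)]\le\sum_cq_c\int g\,d\pi_c=\int g\,d\mu_t$ for all $g\ge0$.
\end{proof}

\begin{lemma}[Good Rounds]\label{lem:good}
Let $W$ be a frame and $A_t=W\Pi_{V_t}W^\top$. For at least $(1-\delta)T$ rounds $t$, called \emph{good}, there are a frame $U$ orthogonal to $V_{t+1}$ and a frame $F$ with rows in $V_t$ such that
\[
\big\|W-(I-A_t)^{1/2}U-A_t^{1/2}F\big\|_F\le2\delta .
\]
\end{lemma}
\begin{proof}
The numbers $\tr(A_{t+1}-A_t)=\|W\Pi_{E_t}\|_F^2$ sum to at most $K$. So at most $K/\delta^2=\delta T$ of them exceed $\delta^2$. Fix any other $t$. Polar decomposition gives frames with $W\Pi_{V_t}=A_t^{1/2}F$ and $W\Pi_{V_{t+1}^\perp}=YU$, where $Y=(I-A_{t+1})^{1/2}$. Let $X=(I-A_t)^{1/2}\succeq Y$. The matrix to be bounded is $W\Pi_{E_t}-(X-Y)U$, and
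\[
\|X-Y\|_F^2\le\tr\big((X-Y)(X+Y)\big)=\tr(A_{t+1}-A_t)\le\delta^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Semicontinuity]\label{lem:lsc}
If $D_j\to D$ weakly on $\R^K\times\R^K\times\R$ and $\eta_j\to\eta$, then $\Lambda_m(D,\eta)\le\liminf_j\Lambda_m(D_j,\eta_j)$.
\end{lemma}
\begin{proof}
Let $\ell$ be the lower limit, which we may assume finite. Along a subsequence, choose covers $\mu_j$ with $|\mu_j|\to\ell$ and associated functions $a_j$. The measures $a_jD_j\le D_j$ are tight. Along a further subsequence they converge weakly to a measure $aD\le D$ of mass at least $1-\eta$, and $\mu_j$ converges vaguely to some $\mu$ with $|\mu|\le\ell$. Let $p\in\Pos_m$, and let $g\ge0$ be continuous with compact support. Since $pg$ is continuous and nonnegative,
\[
\E_D[a\,p\,g]\le\liminf_j\E_{D_j}[a_j\,p\,g]\le\int g\,d\mu .
\]
For fixed $p$ this is an inequality between two finite Borel measures, so it extends to all measurable $g\ge0$.
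\end{proof}

\subsection{Main Theorems and Proofs of the Upper Bounds}

Say that $D$ is \emph{$\delta$-close} to an index model if its label $y$ can be coupled with the model's label $y^\circ$, for the same $x$, so that $\E\min\{|y-y^\circ|,1\}\le\delta$.

\begin{theorem}[Optimal Recovery]\label{thm:rec}
Fix a link $P$, parameters $\alpha,\eta$, and $\eps>0$.
\begin{enumerate}
\item[(a)] For every $m\ge1$ there are $\delta>0$ and $C$ such that the following holds for $d\ge C$ and $n\ge Cd^m\log d$. Let $D$ be $\delta$-close to the index model $(P,W)$. Given an $(\alpha-\delta,\eta+\delta)$-corrupted set, Algorithm~\ref{alg:main} runs in $\poly(n)$ time and returns a subspace $V$ with $\dim V\le C$. With probability at least $1-\eps$,
\[
W\Pi_VW^\top\succeq A-\eps I\qquad\text{for some $A$ with }\alpha\Lambda_m(P^A,\eta)\le1 .
\]
\item[(b)] Let $m\ge0$ and $\alpha\Lambda_m(P^A,\eta)<1$. Consider any $m$-limited SQ algorithm that returns a subspace $V$ of dimension $o(d)$. There are a frame $W$, an $(\alpha,\eta)$-corruption of the model $(P,W)$ and a valid oracle such that $W\Pi_VW^\top\preceq A+\eps I$ with probability $1-o(1)$.
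\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rec}(a)]
By Lemma~\ref{lem:typical}, it suffices to find $\delta\le\min\{\eps,\alpha/2\}$ for which the conclusion holds on every typical sample with $d\ge\bar s+K$. Suppose there is none, and take a counterexample for each $\delta_j=1/j$ with $j$ large. In the $j$th counterexample, choose a good round, with overlap $A^{(j)}$ and frames $U,F$. Passing to a subsequence, assume $A^{(j)}\to A$.

Identify $V_t$ with $\R^s$, and let $D_j$ be the law of $(Ux,F\bar v,\bar y)$. A cover remains a cover under the map $\bar v\mapsto F\bar v$, once $a$ is replaced by its conditional expectation. So Lemma~\ref{lem:cover} gives
\[
\Lambda_m\big(D_j,\eta+O(\delta_j)\big)\le1/(\alpha-\delta_j).
\]
We claim that $D_j\to P^A$ weakly. The difference between $(Ux,F\bar v,\bar y)$ and $(Ux,Fx,y^\circ)$ tends to zero in probability. With $z=Wx$ we can write $(Ux,Fx)=M_j^\top z+(I-M_j^\top M_j)^{1/2}g$, where $g\sim\gamma$ is independent of $(z,y^\circ)\sim P$. Here $M_j=[WU^\top,\,WF^\top]$ tends to $[(I-A)^{1/2},\,A^{1/2}]$ by Lemma~\ref{lem:good}. This proves the claim.

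Lemma~\ref{lem:lsc} now gives $\alpha\Lambda_m(P^A,\eta)\le1$. For large $j$, the overlap of the output is at least $A^{(j)}\succeq A-\eps I$. This is a contradiction.
\end{proof}

For agnostic learning, let the labels lie in $[-1,1]$. Fix any nonempty class $\mathcal F$ of functions $\R^K\to[-1,1]$ with a common Lipschitz constant. It may be one known link or a nonparametric family. Let $\opt(D)$ be the infimum of $\E_D[(f(Wx)-y)^2]$ over $f\in\mathcal F$ and frames $W$. For $(\alpha,\eta)\ne(1,0)$ define
\[
\Val_m(\tau,\alpha,\eta)=\sup_{s,\fD}\ \inf_{h:\R^s\to[-1,1]}\ \sup_{D\in\fD}\ \E_D[(h(v)-y)^2].
\]
Here $\fD$ ranges over the nonempty families of distributions of $(u,v,y)\in\R^K\times\R^s\times[-1,1]$, with $x=(u,v)\sim\gamma$, such that $\alpha\Lambda_m(\fD,\eta)<1$ and every member has $\opt\le\tau$. This quantity does not depend on $d$.

\begin{theorem}[Optimal Agnostic Loss]\label{thm:loss}
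Fix $\mathcal F$, $m\ge1$, $\tau\ge0$, $(\alpha,\eta)\ne(1,0)$ and $\eps\in(0,1-\eta)$, and let $d$ be sufficiently large.
\begin{enumerate}
\item[(a)] There is a $\poly(n)$-time algorithm that takes an $(\alpha,\eta)$-corrupted set with $n=2^{\poly(1/\eps)}d^m\log d$ from any $D$ with $\opt(D)\le\tau$, and returns $h$ with $\E[\mathcal L_D(h)]\le\Val_m(\tau+\eps,\alpha,\eta+\eps)+\eps$.
\item[(b)] For every $m$-limited SQ algorithm there are $D$ with $\opt(D)\le\tau$, an $(\alpha,\eta)$-corruption of $D$ and a valid oracle such that the output $h$ has $\E[\mathcal L_D(h)]\ge\Val_m(\tau,\alpha,\eta)-\eps$.
\end{enumerate}
\end{theorem}

Since $\Val_m$ is nondecreasing in $\tau$ and $\eta$, the two bounds have the same limit as $\eps\to0$ for almost every $(\tau,\eta)$.

\begin{proof}[Proof of Theorem~\ref{thm:loss}(a)]
Run Algorithm~\ref{alg:main} with $\delta$ a small constant multiple of $\eps$. In round $t$, round each $q_c$ up to a multiple of $\delta$ divided by the number of cells, and then multiply by $1-2\delta$. The resulting measure $\mu_t'$ satisfies $\mu_t'\ge(1-2\delta)\mu_t$ and $\alpha|\mu_t'|<1$. Let $\fD_t$ consist of all distributions of $(u,v,y)$ as above such that
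\begin{itemize}
\item $\opt\le\tau+\eps$,
\item $\mu_t'$ is a cover at level $\eta+\eps$, and
\item $y$ is independent of $v$ given the region of $v$.
\end{itemize}
Write $\Val=\Val_m(\tau+\eps,\alpha,\eta+\eps)$. By definition, some $h_t(v)\in[-1,1]$ has loss at most $\Val+\delta$ on every member of $\fD_t$. By the third condition, averaging $h_t$ over each region does not increase these losses. So we take $h_t$ constant on regions. There are finitely many possible $\mu_t'$, so $h_t$ can be read from a finite table that does not depend on $d$. The algorithm returns $h=\frac1T\sum_th_t$, where $h_t$ is applied to the coordinates of $x$ in $V_t$.

Suppose the clean sample is typical. Choose $f\in\mathcal F$ and $W$ with loss at most $\tau+\delta$, and let $t$ be a good round for $W$. The matrix $(I-A_t)^{1/2}U+A_t^{1/2}F$ is a frame within $2\delta$ of $W$. Replacing $W$ by this frame, $v$ by $\bar v$ and $y$ by $\bar y$ changes the loss of $f$ by $O(\delta)$. So $\opt(\bar D_{t,U})\le\tau+\eps$. Lemma~\ref{lem:cover}, with $a$ scaled by $1-2\delta$, now shows that $\bar D_{t,U}\in\fD_t$. As $h_t(v)=h_t(\bar v)$ and $|y-\bar y|\le\delta$, we get $\mathcal L_D(h_t)\le\Val+5\delta$.

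The loss is convex and at most $4$. So the remaining rounds add at most $4\delta$, and atypical samples add at most $4\delta$ in expectation.
\end{proof}

\section{Statistical Query Lower Bounds}\label{sec:sq}

We first turn a cover into a corruption, and then show that SQ algorithms cannot detect a random embedding of it. In this section $m\ge0$.

\subsection{From Covers to Matching Moments}

\begin{lemma}\label{lem:match}
Let $\fD$ be a finite family with $\alpha\Lambda_m(\fD,\eta)<1$. There is a probability measure $\mu$ such that every $D\in\fD$ has an $(\alpha,\eta)$-corruption $Q$ with the following properties. The $(v,y)$-marginal of $Q$ is $\mu$. Conditioned on $(v,y)$, the moments of $u$ of degree at most $2m+1$ are those of $\gamma$. Finally, $\E_Q[e^{\|u\|^2/4}]<\infty$.
\end{lemma}
\begin{proof}
Let $\mu_0$ be a common cover with $\alpha|\mu_0|<1$. For $D\in\fD$, let $b_D=\E_D[(1+\|u\|)^{2m+1}\mid v,y]$. Let $\nu_D$ be the finite measure with density $b_D$ with respect to the law of $(v,y)$ under $D$. Set $\mu=\alpha\mu_0+\xi\sum_D\nu_D$, with $\xi>0$ chosen so that $|\mu|=1$.

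Fix $D$ and its function $a$. On polynomials of degree at most $2m+1$, define
\[
\ell_{v,y}(p)=\frac{\alpha\,\E_D[a\,p(u)\mid v,y]}{b_D},\qquad\lambda(v,y)=\max_{p\in\Pos_m}\ell_{v,y}(p),\qquad\ell'_{v,y}(p)=(\lambda+\xi)\,\E_\gamma[p]-\ell_{v,y}(p).
\]
The covering property says that $\lambda\nu_D\le\alpha\mu_0$. On monomials $|\ell_{v,y}|\le1$, so the functionals $\ell'_{v,y}$ are uniformly bounded. A nonnegative polynomial has even degree. Hence
\begin{equation}\label{eq:positive}
\ell'_{v,y}(p)\ge\xi\,\E_\gamma[p]\qquad\text{for every $p\ge0$ of degree at most $2m+1$.}
\end{equation}
So all $\ell'_{v,y}$ lie in a compact set $\mathcal K$ of functionals satisfying~\eqref{eq:positive}.

Each $\ell'\in\mathcal K$ is interior to the convex cone generated by the evaluations $p\mapsto p(u)$. Otherwise, a separating hyperplane would give a nonzero $p\ge0$ with $\ell'(p)\le0$, contradicting~\eqref{eq:positive}. By compactness, finitely many simplices inside this cone cover $\mathcal K$. Using barycentric coordinates, we can therefore write $\ell'_{v,y}(p)=\int p\,dO_{v,y}$. Here $O_{v,y}$ is a nonnegative measure on a fixed finite subset of $\R^K$, and it depends measurably on $(v,y)$. Define
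\[
Q=\alpha\,aD+O_{v,y}(du)\,\nu_D(dv,dy)+\gamma\otimes\big(\mu-(\lambda+\xi)\nu_D\big).
\]
All three terms are nonnegative. For every $p$ of degree at most $2m+1$ and every bounded $g$, they sum to $\int p(u)g(v,y)\,dQ=\E_\gamma[p]\int g\,d\mu$. This gives the first two properties and shows that $Q$ is a probability measure. In each term, the $u$-marginal is dominated by $\gamma$ or has finite support. This gives the third property.
\end{proof}

\subsection{Indistinguishability}

Let $d'=d-s$ and let $U$ be a frame in $\R^{d'}$. For a distribution $Q$ of $(u,v,y)$, let $Q_U$ be the law of $((x',v),y)$, where $x'=U^\top u+(I-U^\top U)g$ and $g\sim\gamma$ is independent. If $Q$ is an $(\alpha,\eta)$-corruption of $D$, then $Q_U$ is one of $D_U$. Let $Q_0=\gamma\otimes\mu$.

Bounds of the following kind originate in~\cite{DKS17}, and versions for singular distributions appear in~\cite{DKRS23,DIKR25}. We include a proof because we need the exact exponent.

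\begin{lemma}\label{lem:sq}
Let $Q$ and $\mu$ be as in Lemma~\ref{lem:match}, and let $U$ be a uniformly random frame. Run an $m$-limited SQ algorithm, answering each query by its mean under $Q_0$. With probability $1-o(1)$, all these answers are valid for $Q_U$.
\end{lemma}
\begin{proof}
Let $k=2m+2$. We show that for every query $f$ and every even $q=O(\sqrt d)$,
\begin{equation}\label{eq:moment}
\big\|\E_{Q_U}[f]-\E_{Q_0}[f]\big\|_{L^q(U)}=O\big((q/d)^{k/4}\big),
\end{equation}
with a constant depending on $Q$. Take $q$ to be the least even integer above $d^{\zeta/(m+1)}$. The right side is then $O(d^{-\zeta/2})$ times the tolerance. By Markov's inequality, a fixed answer is invalid with probability at most $e^{-q}$. The queries do not depend on $U$, so a union bound proves the lemma.

By Minkowski's inequality, it suffices to prove~\eqref{eq:moment} conditionally on $(v,y)$, with an extra factor $Z=\E_\nu[e^{\|u\|^2/4}]$. Here $\nu$ is the conditional law of $u$, and we write $\nu_U$ for the conditional law of $x'$. We may assume that $f$ is continuous, by approximating it in $L^1(\gamma+\E_U\nu_U)$. We may then replace $u$ by $\rho u+\sqrt{1-\rho^2}\,g'$, with $g'\sim\gamma$ independent, provided that our bound is uniform as $\rho\uparrow1$.

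Let $\mathbf a_j=\E_\nu[\He_j(u)]$. Then $\mathbf a_j=0$ for $1\le j<k$. Also $\|\mathbf a_j\|_F^2\le\binom{j+K-1}{K-1}Z^2$ by Fact~\ref{fact:hermite}(3). By Mehler's formula, the smoothed law of $x'$ has density $1+\Delta_U$ with respect to $\gamma$, where $\Delta_U(x')=\sum_{j\ge k}\rho^j\la\mathbf a_j,\He_j(Ux')\ra$. Let $U'$ be an independent copy of $U$, and put $M=UU'^\top$ and $t=\|M\|$. By Fact~\ref{fact:hermite},
\[
|\la\Delta_U,\Delta_{U'}\ra_\gamma|\le\sum_{j\ge k}t^j\|\mathbf a_j\|_F^2=O\big(Z^2t^k(1-t)^{-K}\big).
\]
Two applications of Cauchy--Schwarz give
\[
\E_U\la f,\Delta_U\ra_\gamma^q=\la f^{\otimes q},\E_U\Delta_U^{\otimes q}\ra\le\big(\E\la\Delta_U,\Delta_{U'}\ra_\gamma^q\big)^{1/2}\le O(Z)^q\,\big(\E[t^{2kq}]\,\E[(1-t)^{-2Kq}]\big)^{1/4}.
\]
Each entry of $M$ is distributed as a coordinate of a random unit vector. So $\E[t^{2kq}]\le O(q/d)^{kq}$.

Next, $1-t\ge\frac12\det(I-MM^\top)$. This determinant has Wilks' distribution: it is a product of independent $\mathrm{Beta}(\frac{d'-K-i+1}2,\frac K2)$ variables, $i=1,\dots,K$~\cite[Section 8.4]{And03}. A $\mathrm{Beta}(a,b)$ variable has $(-l)$th moment $\prod_{i=1}^l\frac{a+b-i}{a-i}$, which is at most $2^l$ for $l\le a-b$. So $\E[(1-t)^{-2Kq}]\le O(1)^q$. Taking $q$th roots proves~\eqref{eq:moment}.
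\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rec}(b)]
Apply Lemma~\ref{lem:match} to $\{P^A\}$. The distribution $(P^A)_U$ is the index model with link $P$ and frame $W=[(I-A)^{1/2}U,\,A^{1/2}]$. Let the oracle answer according to $Q_0$ whenever this is valid. By Lemma~\ref{lem:sq}, with probability $1-o(1)$ the output equals a subspace $V$ that is independent of $U$. Then $\E\|[U,0]\Pi_V\|_F^2\le K\,\E[\dim V]/d'=o(1)$. Since $[0,I]\Pi_V[0,I]^\top\preceq I$, we get $W\Pi_VW^\top\preceq A+\eps I$ with probability $1-o(1)$. By averaging, this holds for some fixed $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}(b)]
Write $\ell=\Val_m(\tau,\alpha,\eta)-\eps/2$, and choose an admissible family $\fD$ with value above $\ell$. The functions $h:\R^s\to[-1,1]$ form a weakly compact subset of $L^2(\gamma)$. The sets $\{h:\mathcal L_D(h)>\ell\}$, for $D\in\fD$, cover it. They are weakly open because the loss is convex and continuous. So we may take $\fD$ finite and apply Lemma~\ref{lem:match}.

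Let $\hat h(x',v)$ be the output under the answers from $Q_0$, clipped to $[-1,1]$. Let $h(v)$ be its average over $x'\sim\gamma$ and the coins of the algorithm. Choose $D\in\fD$ with $\mathcal L_D(h)>\ell$. Note that $\opt(D_U)\le\tau$ for every $U$.

For any tensor $\mZ$ of order $j\ge1$, we have $\E_U\|U^{\otimes j}\mZ\|_F^2\le\E_U\|U\Mat_1(\mZ)\|_F^2=(K/d')\|\mZ\|_F^2$. Expanding $\hat h$ in Hermite tensors of $x'$ therefore gives
\[
\E_U\big\|\E[\hat h\mid Ux',v]-\E[\hat h\mid v]\big\|_{L^2(\gamma)}^2\le K/d' .
\]
Under $D_U$, the label depends on $x$ only through $(Ux',v)$. So, on average over $U$ and the coins, $\E[y\hat h]\le\E_D[yh]+\sqrt{K/d'}$. Also $\E[\hat h^2]\ge\E[h^2]$ by Jensen's inequality. Hence $\E[\mathcal L_{D_U}(\hat h)]\ge\ell-o(1)$. By Lemma~\ref{lem:sq}, a valid oracle for $Q_U$ makes the clipped output equal to $\hat h$ with probability $1-o(1)$. Clipping cannot increase the loss, so some fixed $U$ gives expected loss at least $\ell-o(1)$.
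\end{proof}

\section{Small Contamination and Riemannian Gradient Descent}\label{sec:GD}

For a link $P$, let $k^*$ be the least $k$ with the following property. For every proper subspace $S\subsetneq\R^K$, there is $1\le j\le k$ with $\E[\He_j(z_{S^\perp})\mid z_S,y]\not\equiv0$, where $z_S$ denotes the component of $z$ in $S$. This is the generative exponent when $K=1$. Conditional moments of this kind govern clean multi-index models~\cite{DIKR25,DLB25}.

\begin{corollary}\label{cor:small}
Let $k^*<\infty$, $m=\lceil k^*/2\rceil$ and $\eps>0$.
\begin{enumerate}
\item[(a)] There is $\delta>0$ such that the following holds. Given a $(1,\delta)$-corrupted set with $n=O(d^m\log d)$ from a distribution $\delta$-close to the model, Algorithm~\ref{alg:main} attains overlap at least $(1-\eps)I$ with probability at least $1-\eps$.
\item[(b)] Let $(\alpha,\eta)\ne(1,0)$. For every $(m-1)$-limited SQ algorithm returning a subspace of dimension $o(d)$, there is an instance on which, with probability $1-o(1)$, the overlap has an eigenvalue at most $\eps$.
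\end{enumerate}
\end{corollary}
\begin{proof}
(a) By Theorem~\ref{thm:rec}(a) with $(\alpha,\eta)=(1,0)$, it suffices to show that $\Lambda_m(P^A,0)\le1$ forces $A=I$. Here $a=1$. The maximum in~\eqref{eq:cost} is at least $1$ (take $p=1$), so it equals $1$ almost surely. Each $\E[p(u)\mid v,y]$ is then at most $1$ and has mean $1$, so it equals $1$. Since $\Pos_m$ spans the polynomials of degree at most $2m$, we get $\E[\He_j(u)\mid v,y]=0$ for $1\le j\le2m$. Let $S=\ker(I-A)$, so that $z_S=v_S$. By Fact~\ref{fact:hermite}(2),
\[
0=\E[\He_j(u)\mid z_S,y]=\big((I-A)^{1/2}\big)^{\otimes j}\,\E[\He_j(z)\mid z_S,y].
\]
As $I-A$ is invertible on $S^\perp$, this gives $\E[\He_j(z_{S^\perp})\mid z_S,y]=0$ for $1\le j\le2m$. Since $2m\ge k^*$, we must have $S=\R^K$.

(b) Since $2(m-1)<k^*$, some proper subspace $S$ has vanishing conditional Hermite moments of orders $1,\dots,2(m-1)$. Taking $A=\Pi_S$ and $a=1-\eta$ gives $\alpha\Lambda_{m-1}(P^A,\eta)\le\alpha(1-\eta)<1$. Now apply Theorem~\ref{thm:rec}(b).
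\end{proof}

We now use part (a) as a warm start for a robust version of the gradient method of~\cite{WZDD24}. Write $\mathcal L(w)=\E_D[(\sigma(w\cdot x)-y)^2]$, and let $w^*$ be a unit vector attaining the minimum value $\opt$ on the sphere.

\begin{theorem}\label{thm:GD}
Let $\sigma=\sum_jc_j\he_j$ be a known nonconstant link with $\sum_jc_j^2=1$ and $\sum_jjc_j^2<\infty$, and let $k$ be its generative exponent. There is a polynomial-time algorithm that, given a $(1,\eta)$-corrupted set with $n=\tilde O_\sigma(d^{\lceil k/2\rceil}+d/\eps)$, returns with probability at least $0.9$ a unit vector $\hat w$ with
\[
\mathcal L(\hat w)\le O_\sigma\big(\opt+\eta^2\log^k(e/\eta)\big)+\eps .
\]
\end{theorem}
\begin{proof}
Constants may depend on $\sigma$. Let $\xi=\max\{\eta,\xi_0\}$, where $\xi_0=\tilde\Theta(\sqrt\eps)$ makes $\xi_0^2\log^k(e/\xi_0)$ a small multiple of $\eps$. Put $\kappa=\sqrt\opt+\xi\log^{k/2}(e/\xi)$. It suffices to attain loss $O(\kappa^2)$. Every unit vector has loss at most $2\opt+8$, so we may assume that $\kappa$ is below a small constant.

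\emph{Warm start.} Fix a small constant $\eps_0$. The distribution $D$ is $\sqrt\opt$-close to the model $y=\sigma(w^*\cdot x)$. By Corollary~\ref{cor:small}(a), a net of the unit sphere of $V$ gives a list of $O(1)$ vectors, one of which is within $\eps_0$ of $w^*$. Let $\tilde\sigma$ be a Lipschitz function within $\eps_0$ of $\sigma$ in $L^2(\gamma)$. Choose $w^0$ from the list to minimize $\frac1n\sum_i\min\{|y_i-\tilde\sigma(w\cdot x_i)|,1\}$.

By symmetrization and contraction, and since $\eta$ and $\opt$ are small, this score is within $O(\eps_0)$ of $\Delta(w\cdot w^*)$ uniformly over unit $w$. Here $\Delta(t)=\E\min\{|\sigma(z)-\sigma(z')|,1\}$ for $t$-correlated standard Gaussians. The function $\Delta$ is continuous. It vanishes only at $t=1$, and at $t=-1$ if $\sigma$ is even, in which case $-w^*$ is also optimal. So we may assume that the angle between $w^0$ and $w^*$ is below any prescribed constant.

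\emph{Robust gradients.} Since $n\gtrsim d/\xi^2$, two standard bounds on Gaussian matrices hold with probability $0.99$. The clean second-moment matrix is within $\xi$ of $I$. Also, by a union bound over subsets, any weights $\pi_i\in[0,1]$ on clean points with $\sum_i\pi_i\le2\xi n$ satisfy $\|\frac1n\sum_i\pi_ix_ix_i^\top\|=O(\xi\log(1/\xi))$.

By semidefinite programming, find weights $\omega_i\in[0,1]$ on the corrupted set with $\sum_i\omega_i\ge(1-\eta)n$ and $\frac1n\sum_i\omega_ix_ix_i^\top\preceq(1+2\xi)I$. The surviving clean points are a feasible solution. At most $\eta n$ points were inserted, so the missing clean weight is at most $2\eta n$. Its second moment is $O(\xi\log(1/\xi))$. By subtraction, the same bound holds for the weighted inserted points. As in~\cite{DKS18}, Cauchy--Schwarz now gives, for every function $g$ with $|g|\le1$,
\begin{equation}\label{eq:robust}
\Big\|\frac1n\sum_{i}\omega_i\,g(x_i,y_i)\,x_i-\frac1n\sum_{i\text{ clean}}g(x_i,y_i)\,x_i\Big\|=O\big(\xi\sqrt{\log(1/\xi)}\big).
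\end{equation}

Bounded Lipschitz functions are dense in $L^2$ of the law of $\sigma(z)$. So there is a Lipschitz $\phi$ with $|\phi|\le1$ and $b=\E[\phi(\sigma(z))\he_k(z)]\ne0$. Let $\psi$ be $\he_{k-1}$ with its argument clipped at $\pm C\sqrt{\log(1/\xi)}$, for a large constant $C$. Then $\|\psi-\he_{k-1}\|_{L^2(\gamma)}\le\xi$, and both $|\psi|$ and its Lipschitz constant are $O(\log^{(k-1)/2}(1/\xi))$. Define
\[
\hat g(w)=\frac1{b\sqrt k}\,(I-ww^\top)\,\frac1n\sum_i\omega_i\,\phi(y_i)\,\psi(w\cdot x_i)\,x_i .
\]
For a unit vector $e\perp w$, Fact~\ref{fact:hermite} gives
\[
\E[\phi(\sigma(w^*\cdot x))\,\he_{k-1}(w\cdot x)\,(e\cdot x)]=b\sqrt k\,(w\cdot w^*)^{k-1}(e\cdot w^*).
\]
Replacing $\sigma(w^*\cdot x)$ by $y$ changes the left side by $O(\sqrt\opt)$. Replacing $\he_{k-1}$ by $\psi$ then changes it by at most $\xi$. The resulting variable is subgaussian with parameter $O(\|\psi\|_\infty)$. By a net argument, $\tilde O(d/\xi^2)$ clean samples estimate its mean within $\xi$, uniformly over $w$ and $e$. Together with~\eqref{eq:robust}, this shows that for all unit $w$,
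\[
\big\|\hat g(w)-(w\cdot w^*)^{k-1}(I-ww^\top)w^*\big\|=O(\kappa).
\]

\emph{Convergence.} Let $w^{t+1}=(w^t+\hat g(w^t))/\|w^t+\hat g(w^t)\|$, and let $\theta_t$ be the angle between $w^t$ and $w^*$. We have $w^*/\cos\theta_t=w^t+(I-w^t(w^t)^\top)w^*/\cos\theta_t$. Hence $w^t+\hat g(w^t)$ is within $O(\theta_t^3+\kappa)$ of $w^*/\cos\theta_t$. Starting from the warm start, induction gives $\theta_{t+1}\le\theta_t/2+O(\kappa)$. After $O(\log(1/\xi))$ steps the iterate $\hat w$ has angle $\theta=O(\kappa)$, and
\[
\mathcal L(\hat w)\le2\opt+4\sum_jc_j^2(1-\cos^j\theta)\le2\opt+2\theta^2\sum_jjc_j^2=O(\kappa^2).\qedhere
\]
\end{proof}

\appendix
\section{Remarks on the Results}\label{app:remarks}

\paragraph{Phase Retrieval} Let $y=|z|$, $m=1$ and $A=0$, so that $u=z$. The $2\times2$ matrix in~\eqref{eq:cost} has diagonal $\E[a\mid v,y]\cdot(1,y^2)$. Its off-diagonal entry vanishes when $a$ is even in $z$. Hence
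\[
\Lambda_1(P^0,\eta)=\min_a\E\big[a\max\{1,z^2\}\big]=\E\big[\max\{1,z^2\}\1\{|z|\le t\}\big],\qquad\text{where }\Pr[|z|>t]=\eta .
\]
This equals $1$ at $t\approx1.566$, that is, at $\eta_1\approx0.117$. For $\eta<\eta_1$, Lemma~\ref{lem:lsc} shows that the cost exceeds $1$ for all $A$ near $0$. Theorem~\ref{thm:rec}(a) then gives overlap bounded away from zero. For $\eta>\eta_1$, Theorem~\ref{thm:rec}(b) applies. With insertions only, the corresponding threshold is $\alpha=1/(1+\sqrt{2/(\pi e)})\approx0.674$.

\paragraph{Scope} The lower bounds are for SQ algorithms, with the usual translation between tolerance and sample size. Our algorithms access the samples directly. Optimality concerns the dependence on $d$ with the other parameters fixed. The constant in Theorem~\ref{thm:rec}(a) comes from a compactness argument and is not explicit. The learner in Theorem~\ref{thm:loss}(a) is improper and uses a finite table that depends on the fixed parameters. The boundary case $\alpha\Lambda_m=1$ is not decided. It includes uncorrupted data, where half-integer exponents do occur~\cite{DPLB24}.

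\section{Comparison with Prior Work}\label{app:prior}

\paragraph{Comparison with~\cite{WZDD24} and~\cite{DCB26}} Unfolding the Chow tensor, which builds on~\cite{RM14}, and refining with a single Hermite degree are both ideas from~\cite{WZDD24}. That work assumes clean covariates and depends on the information exponent. The algorithm of~\cite{DCB26} tolerates a small rate $\eta$ of strong contamination, for smooth links with $k^*\le2$ that satisfy a curvature condition. It runs in near-linear time and has parameter error of order $\sqrt\eta$ times the standard deviation of the label noise. Theorem~\ref{thm:rec} has no assumption on the link or on the rate.

\paragraph{Comparison with~\cite{DIKZ25,DIKR25}} The outer loop of Algorithm~\ref{alg:main}, the cells, and the averaged matrix $G$ follow these works. So does the principle that either a conditional moment reveals a direction or the problem is SQ-hard. Their algorithms handle label noise only, and their bounds for moment degree $\ell$ are $d^{O(\ell)}$ and $d^{\Omega(\ell)}$. Describing partial knowledge by an overlap matrix is standard in the statistical physics literature; see~\cite{TDD24}.

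\paragraph{Filtering} Filters originate in~\cite{DKK16}. The polynomial filter of~\cite{KSTV25} removes few clean points even under heavy contamination. Its guarantee at degree $2m$ asks for order $d^{4m}$ samples. For list-decodable mean estimation, \cite{CCKL25} filter on Hermite tensors and extract a subspace from an unfolding. The restriction to low-rank tests and Lemma~\ref{lem:typical} are what give the exponent $m$ here. The general reduction from adaptive to oblivious adversaries in~\cite{BV25} increases the sample size polynomially, so it does not preserve exponents.

\paragraph{Lower Bounds} Matching moments conditionally on the label, while changing the label marginal, was used for linear regression in~\cite{DKS19,DKP21}. The latter also constructs outliers by duality. Lemma~\ref{lem:match} carries this out for an arbitrary link, under a condition that matches the algorithmic one in Lemma~\ref{lem:cover}.

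\end{document}
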